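# Self-Correcting BFGS Can Stall on a Consistent Least-Squares Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An example is presented that limits the possible convergence guarantees for SC-BFGS, the full-memory self-correcting quasi-Newton method of Curtis (2016). The example is a strongly convex least-squares problem in two variables whose sample losses share a minimizer. It can be constructed for any damping constants $0<\eta<1<\theta$, any batch size, and any nonincreasing, square-summable stepsize sequence. From the identity matrix and an open set of starting points, the iterates converge to a nonstationary point with probability as close to one as desired. The self-correcting inequalities hold in every iteration of these runs, yet the Hessian approximations grow linearly, which is the fastest order possible. For batch size one and any $\delta>0$, a single problem makes the error eventually exceed $k^{-\delta}$, with high probability, under each sufficiently small nonincreasing stepsize sequence. On that problem, the stochastic gradient method with a small fixed stepsize converges linearly.

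## 1. Introduction

Convergence proofs for stochastic variable-metric methods usually require the scaling matrices to have eigenvalues in a fixed positive interval; see, e.g., (Sunehag et al., 2009). For BFGS-type methods, this is arranged through regularization (Mokhtari & Ribeiro, 2014) or limited memory (Mokhtari & Ribeiro, 2015). The latter paper warns that, without such bounds, a vanishing eigenvalue might halt progress.

Curtis (2016) proposed a less restrictive approach. Algorithm SC-BFGS differences consecutive stochastic gradients, weights the difference by the stepsize, and damps it toward the step until the hypotheses of Byrd & Nocedal (1989) hold. The resulting *self-correcting properties* control the scaling matrix along the current stochastic gradient in most iterations. That paper describes these properties as keeping the matrices bounded. Its convergence theorems, however, assume a descent condition that it acknowledges cannot be verified. It is natural to ask whether this condition can be removed by choosing the damping constants well, enlarging the batch, or restricting attention to easy problems.

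Known counterexamples concern other methods or settings. Those of Dai (2002) and Mascarenhas (2004) involve deterministic BFGS with line searches on nonconvex functions. Reddi et al. (2018) make Adam fail by means of rare, large gradients, a device that is borrowed here. Their example is one-dimensional, and the scaling reverses the expected step. Zhang et al. (2026) give a counterexample with a shared minimizer for a different method, which learns its scaling from in-sample feedback. No published example appears to show SC-BFGS failing on a problem with a shared minimizer.

### 1.1. Contributions

This paper shows that the descent condition cannot be removed, even for consistent linear equations.

- For all damping constants $0<\eta<1<\theta$, all batch sizes, and all nonincreasing Robbins–Monro stepsizes, there is a problem on which SC-BFGS converges to a nonstationary point with high probability.
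- On these runs, the self-correcting inequalities hold in every iteration, while the smallest eigenvalue of the scaling matrix has order $1/k$. Neither this order nor the dimension of the example can be improved.
- For batch size one and small nonincreasing stepsizes, including fixed ones, no rate $k^{-\delta}$ holds across all such problems.
- The failure persists under the resampling test of Curtis (2016), with any budget and a stated range of thresholds, when its averaging and resetting options are not used.

## 2. Fundamentals

Fix $0<\eta<1<\theta$. Given $w_1$, $M_1\succ0$, and stepsizes $\{\alpha_k\}$, SC-BFGS draws one stochastic gradient $g_k$ at each iterate $w_k$ and sets

$$
s_k=-\alpha_kM_kg_k,\qquad w_{k+1}=w_k+s_k,\qquad v_k=\beta_ks_k+(1-\beta_k)\alpha_k(g_{k+1}-g_k). \tag{1}
$$

Here, $\beta_k$ is the least number in $[0,1]$ for which $v_k\in\mathcal C(s_k)$, where

$$
\mathcal C(s):=\{v:\ s^Tv\ge\eta\|s\|^2,\ \ \|v\|^2\le\theta\, s^Tv\}. \tag{2}
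$$

For $s\neq0$, this set is compact and convex, and $s$ is in its interior. The Hessian approximation $H_k:=M_k^{-1}$ is updated by

$$
H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{v_kv_k^T}{s_k^Tv_k}. \tag{3}
$$

Corollary 2 in (Curtis, 2016) states that, for any fraction less than one, there are $\mu,\nu>0$ such that

$$
\mu\|g_k\|^2\le g_k^TM_kg_k\quad\text{and}\quad\|M_kg_k\|^2\le\nu\|g_k\|^2 \tag{4}
$$

hold in at least that fraction of the iterations. Theorems 5 and 6 of that paper assume, among other things, that

$$
\rho\|\nabla f(w_k)\|^2\le\nabla f(w_k)^T\,\mathbb E_k[M_kg_k] \tag{5}
$$

for some $\rho>0$ and all $k$, where $\mathbb E_k$ averages over the $k$th batch.

Two limits on any counterexample are immediate. In one dimension, $H_k\in[\eta,\theta]$ for all $k\ge2$. In any dimension, (2) and (3) give

$$
\|H_k\|\le\operatorname{trace}(H_1)+\theta(k-1). \tag{6}
$$

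The problem of interest is, for $w=(x,z)\in\mathbb R^2$ and $\varepsilon,p\in(0,1)$, to minimize

$$
f(w)=\tfrac12(1-p)\,x^2+\tfrac12p\,(x+\varepsilon z)^2. \tag{7}
$$

A sample loss is $\frac12(x+\varepsilon z)^2$ with probability $p$ and $\frac12x^2$ otherwise. Each $g_k$ averages $b$ independent sample gradients. For $p=1/n$, this is noiseless linear regression on $n$ data points with an intercept and one rare feature. The function $f$ is strongly convex, and every sample loss is minimized at $w=0$.

The stochastic gradient (SG) method solves this problem. Each batch Hessian lies between $0$ and $2I$, so SG with $\alpha_k\le\frac12$ satisfies

$$
\mathbb E_k\|w_{k+1}\|^2\le\big(1-\alpha_k\lambda_{\min}(\nabla^2f)\big)\|w_k\|^2 .
$$

It therefore converges whenever $\sum\alpha_k=\infty$, and does so linearly with a fixed stepsize.

## 3. One-Step Properties of Damped BFGS

The purpose of this section is to show what a rare sample does to the matrix. The iteration index is dropped, and a prime denotes the next iteration. Subscripts $x$ and $z$ denote components. Throughout the paper, $C$ and the constants in $O(\cdot)$ depend only on $(\eta,\theta,b)$.

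Let $\lambda\in\{0,1/b,\dots,1\}$ be the fraction of the batch that has the rare loss, and let $\xi:=-x/(\varepsilon z)$. Then

$$
g=r\,(1,\varepsilon t),\qquad r:=\varepsilon z(\lambda-\xi),\qquad t:=\frac{\lambda(1-\xi)}{\lambda-\xi}. \tag{8}
$$

Every $M\succ0$ can be written uniquely as

$$
M=m\begin{pmatrix}1\\ \phi\end{pmatrix}\begin{pmatrix}1\\ \phi\end{pmatrix}^{T}+\frac1c\begin{pmatrix}0&0\\0&1\end{pmatrix}, \tag{9}
$$

and $c$ is then the lower right entry of $H$. Call the state $(w,M)$ *regular* if

$$
z>0,\qquad 0<\xi<1,\qquad \eta-\varepsilon\le 1/m\le\theta+\varepsilon,\qquad|\phi|\le130\,\theta\varepsilon,\qquad c\ge1,
$$

and, when $b>1$, also $\xi\le1/(4b)$.

Neither (2) nor (3) is affected by multiplying both members of a pair by a nonzero scalar. Dividing $(s_k,v_k)$ by the first component of $s_k$ gives $s=(1,\psi)$ and $u:=Hs=h(1,\varepsilon t)$, where

$$
h=\frac1{m(1+\varepsilon t\phi)},\qquad\psi=\phi+\frac{u_z}{c}, \tag{10}
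$$

as well as

$$
v=\beta s+(1-\beta)y,\qquad y:=u-hR\,(1,\varepsilon t'),\qquad R:=r'/r. \tag{11}
$$

The lower right entry of (3) and the secant equation $M'v=s$ yield

$$
c'=c-\frac{u_z^2}{s^Tu}+\frac{v_z^2}{s^Tv},\qquad\phi'=\psi-\frac{v_z}{c'},\qquad\frac1{m'}=s^Tv-\frac{v_z^2}{c'}. \tag{12}
$$

Finally, with $d:=\alpha(\lambda-\xi)/h$, the new iterate satisfies

$$
x'=x-\varepsilon zd,\quad z'=z(1-\varepsilon\psi d),\quad\xi'=\xi+\omega(\lambda-\xi),\quad\omega:=\frac\alpha h\cdot\frac{1+\varepsilon\psi\xi}{1-\varepsilon\psi d}. \tag{13}
$$

**Lemma 1.** *Let $\gamma:=(\theta-1)^2/(4\theta)$. If $\varepsilon$ is sufficiently small, the state is regular, and $0<\alpha\le\varepsilon$, then the iteration is well defined and the following hold.*

*(a) One has $z'>0$, $0<\xi'<1$, $\omega\in[\frac{\alpha}{3\theta},\frac{3\alpha}\eta]$, and $1/m'\in[\eta-\varepsilon,\theta+\varepsilon]$. Moreover,*

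$$
c'-c=O(\varepsilon^2),\qquad\phi'-\phi=O(\varepsilon/c),\qquad|\phi'|\le|\phi|+32\theta\varepsilon/c,
$$

*and $c'\ge c$ if $\lambda=0$.*

*(b) If $\lambda=\lambda'=0$, then $\phi'=(1-\beta/c')\phi$ with $\beta\in[\eta/2,\eta]$.*

*(c) If $\lambda=0<\lambda'$, $\xi\le\varepsilon$, and $|\phi|\le\varepsilon^2$, then $c'\ge c+3\gamma\varepsilon^2$.*

*(d) If $\lambda>0=\lambda'$ and $\xi\le\varepsilon$, then $c'\ge c-\gamma\varepsilon^2$.*

Parts (c) and (d) contain the mechanism. When a large gradient follows a small one, the damped pair adds curvature in the $z$ direction. The next update could remove this curvature. However, when a small gradient follows a large one,

$$
\alpha_k(g_{k+1}-g_k)\approx-\alpha_kg_k=H_ks_k .
$$

The new pair thus nearly agrees with the current matrix, and the update does almost nothing. By part (a), batches without a rare sample cannot remove the curvature either.

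## 4. Main Results

### 4.1. Failure of Global Convergence

The results use the following assumption, in which $\kappa>0$ is a parameter.

**Assumption 2.** *The initial data satisfy $M_1=I$, $z_1>0$, and $0<-x_1<\kappa\varepsilon z_1$. The stepsizes are deterministic, positive, and nonincreasing, and either*

*(A) $b=1$ and $\alpha_1\le\kappa$, or*

*(B) $\sum_{k}\alpha_k^2\le\kappa^2$.*

**Theorem 3.** *Let $0<\eta<1<\theta$, $b\in\mathbb N$, and $\delta\in(0,1)$. There exist $\varepsilon,\kappa,\bar p>0$ with the following property. If $0<p\le\bar p$ and SC-BFGS is applied to (7) under Assumption 2, then, with probability at least $1-\delta$, all iterations are well defined and:*

*(a) the inequalities (4) hold for every $k$ with $\mu=1/(2\theta)$ and $\nu=4/\eta^2$;*

*(b) $\liminf_{k\to\infty}\|H_k\|/k>0$;*

*(c) $k^\delta\|w_k\|\to\infty$;*

*(d) in case (B), $\{w_k\}$ converges to a point $w_\infty\ne0$.*

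By (6), the order of growth in part (b) is the largest possible. The error in part (d) is not confined to a neighborhood of the solution, since multiplying $w_1$ by a positive constant multiplies $w_\infty$ by the same constant.

The bound in (B) can always be met by scaling the objective, which gives the following.

**Corollary 4.** *Let $0<\eta<1<\theta$, $b\in\mathbb N$, and $\delta\in(0,1)$. Let $\{\alpha_k\}$ be any positive, nonincreasing, square-summable sequence. There is a consistent, strongly convex, finite-sum least-squares problem in two variables, and a nonempty open set of starting points, for which SC-BFGS with $M_1=I$ converges to a nonstationary point with probability at least $1-\delta$. In particular,*

$$
\liminf_{k\to\infty}\mathbb E\|\nabla f(w_k)\|>0,
$$

*however the method is continued on runs in which an update is undefined.*

These results do not contradict Theorems 5 and 6 in (Curtis, 2016). They show that (5) cannot be replaced by unbiased sampling and self-correction. They do refute the informal statement in §1.1 of that paper that self-correction keeps the matrices bounded.

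### 4.2. Practical Considerations

The subroutine SC-BFGS-sub of Curtis (2016) is intended to check (5) approximately. Each trial draws independent gradients $g$ and $\hat g$ at the new iterate, computes $M'$ using $g$, and accepts if

$$
\rho\|\hat g\|^2\le\hat g^TM'g\quad\text{and}\quad\|M'g\|^2\le\sigma+\tau\|\hat g\|^2. \tag{14}
$$

At most $\hat k_{\max}$ trials are made. Consider the version that uses fresh samples in every trial and keeps the last trial if none is accepted.

**Corollary 5.** *The constants in Theorem 3 can be chosen so that the theorem also holds with this subroutine, for all $\hat k_{\max}\in\mathbb N$, $\sigma\ge0$, $0<\rho\le1/(4b\theta)$, and $\tau\ge8b^2/\eta^2$.*

The scope of the results should be kept in mind. The proofs take $\varepsilon$ and $p$ small, so the problem is ill conditioned. Nothing is claimed about the limited-memory variant, large fixed stepsizes, fixed stepsizes with $b>1$, or the averaging and resetting options of the subroutine.

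## 5. Conclusion

It has been shown that SC-BFGS can stop short of the solution of two consistent linear equations, whatever its damping constants and batch size. Self-correction controls the matrix along the sampled gradients. In the example, these are all nearly parallel to one axis, and curvature accumulates along the other. A convergence theory covering such problems therefore needs a change to the algorithm.

## References

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Byrd, R. H. and Nocedal, J. A Tool for the Analysis of Quasi-Newton Methods with Application to Unconstrained Minimization. *SIAM Journal on Numerical Analysis*, 26(3):727–739, 1989.

Curtis, F. E. A Self-Correcting Variable-Metric Algorithm for Stochastic Optimization. In *ICML*, 2016.

Dai, Y.-H. Convergence Properties of the BFGS Algorithm. *SIAM Journal on Optimization*, 13(3):693–701, 2002.

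Mascarenhas, W. F. The BFGS Method with Exact Line Searches Fails for Non-Convex Objective Functions. *Mathematical Programming*, 99:49–61, 2004.

Mokhtari, A. and Ribeiro, A. RES: Regularized Stochastic BFGS Algorithm. *IEEE Transactions on Signal Processing*, 62(23):6089–6104, 2014.

Mokhtari, A. and Ribeiro, A. Global Convergence of Online Limited Memory BFGS. *Journal of Machine Learning Research*, 16:3151–3181, 2015.

Reddi, S. J., Kale, S., and Kumar, S. On the Convergence of Adam and Beyond. In *ICLR*, 2018.

Sunehag, P., Trumpf, J., Vishwanathan, S. V. N., and Schraudolph, N. N. Variable Metric Stochastic Approximation Theory. arXiv:0908.3529, 2009.

Zhang, W., Gao, W., Ye, Y., and Udell, M. Stochastic Gradient Methods with Online Scaling. arXiv:2609.11751, 2026.

## A. Proofs

Constants are chosen in the following order. First, $\varepsilon$ is small in terms of $(\eta,\theta,b)$. Next, $\kappa\le\varepsilon$ is small in terms of these quantities and $\delta$. Last, $\bar p$ is small in terms of all the others.

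Besides Kolmogorov's inequality and Birkhoff's ergodic theorem, two standard facts are used.

- *Maximal ergodic inequality.* If $\{X_n\}$ is stationary and nonnegative, then $\mathbb P(\sup_n\frac1n\sum_{j=1}^nX_j>\kappa)\le\mathbb E[X_1]/\kappa$.
- *Hoeffding's inequality.* An average of $n$ independent variables in $[-K,K]$ differs from its mean by more than $e$ with probability at most $2\exp(-ne^2/(2K^2))$.

**Proof of Lemma 1.** (a) By (8), $t=0$ if $\lambda=0$. If $\lambda>0$, then $t\in[1,2]$, provided that $b=1$ or $\xi\le1/(2b)$. Hence, (10) gives $h=1/m+O(\varepsilon^2)\in[\eta/2,2\theta]$, $|u_z|\le4\theta\varepsilon$, and $\psi=O(\varepsilon)$. The claims about $z'$, $\xi'$, and $\omega$ follow from (13). When $b>1$, (13) also gives $\xi'\le1/(2b)$. Thus $r$ and $r'$ are nonzero, and $t'$ obeys the same bounds as $t$.

Write (11) as

$$
v=\beta s+A_0(1,\varepsilon t)+A_1(1,\varepsilon t'),\qquad A_0:=(1-\beta)h,\quad A_1:=-RA_0 .
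$$

By (2), $|v_x|\le\|v\|\le\theta\|s\|\le2\theta$. Since $A_1=v_x-\beta-A_0$, one has $|A_1|\le5\theta$, and so

$$
|v_z-\beta\psi|\le14\theta\varepsilon .
$$

In particular, $v_z=O(\varepsilon)$. Also, $s^Tu\ge\eta/2$ and $\eta\|s\|^2\le s^Tv\le\theta\|s\|^2$. The claims about $c'$, $m'$, and $\phi'-\phi$ now follow from (12), noting that $u_z=0$ when $\lambda=0$. Since $c'\ge c/2\ge1/2$,

$$
|\phi'|\le|1-\beta/c'|\,|\psi|+14\theta\varepsilon/c'\le|\phi|+32\theta\varepsilon/c .
$$

(b) Here $\psi=\phi$, $h=1/m$, and $R=1-\alpha m$, so $y=(\alpha,0)$. The least $\beta$ satisfying the first inequality in (2) is

$$
\beta=\frac{\eta(1+\phi^2)-\alpha}{1+\phi^2-\alpha}\in[\eta/2,\eta]. \tag{15}
$$

For this value, $v=(\eta,0)+O(\varepsilon)$, so the second inequality also holds. Substituting $v_z=\beta\phi$ in (12) proves the claim.

(c) Here $R<0$ and $1/|R|=O(\varepsilon)$, so $s^Ty>\theta\|s\|^2$. Thus $y\notin\mathcal C(s)$, and the first inequality in (2) is strict on the whole segment from $s$ to $y$. By minimality of $\beta$, the second is an equality, which gives $v_x=\theta+O(\varepsilon^2)$. Since $A_0=A_1/|R|=O(\varepsilon)$, it follows that $A_1\ge\theta-1-C\varepsilon$. Therefore,

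$$
v_z=\beta\phi+A_1\varepsilon t'\ge(\theta-1)\varepsilon-C\varepsilon^2,\qquad c'-c=\frac{v_z^2}{s^Tv}\ge4\gamma\varepsilon^2-C\varepsilon^3 .
$$

(d) Here $\xi'=O(\varepsilon)$, $R=O(\varepsilon)$, and $y=u-(hR,0)$. Thus $y$ is within $O(\varepsilon)$ of the segment $[\eta s,\theta s]\subset\mathcal C(s)$. The set $\mathcal C(s)$ is convex and contains a ball about $s$ whose radius depends only on $(\eta,\theta)$, so $\beta=O(\varepsilon)$. Consequently, $v_z=u_z+O(\varepsilon^2)$ and $s^Tv=s^Tu+O(\varepsilon)$. By (12), $c'-c=O(\varepsilon^3)$. □

The proof of Theorem 3 uses only that the $\lambda_k$ are i.i.d. in $\{0,1/b,\dots,1\}$ and that $q:=\mathbb P(\lambda_k>0)$ is positive and small. For problem (7), $q\le bp$.

Call batch $k$ *rare* if $\lambda_k>0$, and let $i_k$ be the indicator of this event, with $i_k:=0$ for $k\le0$. Call iteration $k$ *quiet* if $i_k=i_{k+1}=0$. Define

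$$
N_k:=\sum_{j\le k}i_j,\qquad D_k:=\sup_{l\ge1}\frac{i_{k-l}+\dots+i_{k-1}}l .
$$

Observe that $D_k\le2D_{k+1}$. By summation by parts, nonnegative weights $\pi_j$ that are nondecreasing in $j$ satisfy

$$
\sum_{j<k}\pi_ji_j\le D_k\sum_{j<k}\pi_j. \tag{16}
$$

A rare batch $k$ is *isolated* if $k\ge2$, $D_k\le\kappa$, and $i_{k+1}=0$. In that case, $i_{k-1}=0$ as well. Let $S_k$ count the rare batches up to $k$ that are not isolated. Finally, set $a_k:=\alpha_k/(3\theta)$ and

$$
U_1:=0,\qquad U_{k+1}:=(1-a_k)U_k+a_ki_k .
$$

**Lemma 6.** *Let $\mathcal E$ be the event that $N_k/k\to q$ and, for all $k$,*

$$
S_k\le\kappa N_k\quad\text{and}\quad U_k\le\begin{cases}\kappa+2D_k&\text{in case (A)},\\ \kappa&\text{in case (B)}.\end{cases}
$$

*For fixed $\kappa$, $\mathbb P(\mathcal E)\to1$ as $q\to0$, uniformly over the stepsizes in Assumption 2.*

*Proof.* The limit $N_k/k\to q$ holds almost surely.

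Let $T_n$ be the gap between rare batches $n-1$ and $n$, where $T_1$ is the index of the first rare batch. Extend this i.i.d. geometric sequence to $n\in\mathbb Z$. Let $X_n$ indicate that $T_{n+1}=1$ or that $T_n+\dots+T_{n-j+1}<j/\kappa$ for some $j\ge1$. If $X_n=0$, then the $n$th rare batch is isolated. The binomial tail bound gives

$$
\mathbb E[X_n]\le q+\sum_{j\ge1}(\mathrm eq/\kappa)^j\to0 .
$$

The maximal ergodic inequality now gives the assertion about $S_k$.

Next, write $U_k=\sum_{j<k}\pi_{jk}i_j$, where $\pi_{jk}:=a_j\prod_{j<l<k}(1-a_l)$ and $\sum_j\pi_{jk}\le1$. In case (B), summation by parts gives

$$
U_k\le q+2\sup_n\Big|\sum_{j=1}^na_j(i_j-q)\Big| .
$$

These sums have variance at most $q$, so Kolmogorov's inequality proves the assertion.

In case (A), partition the indices into the intervals $I_n:=\{j:2^{-n-1}<a_j\le2^{-n}\}$ for $n\ge0$. For each finite nonempty $I_n$, let

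$$
Z_n:=\sum_{j\in I_n}\pi_{j,1+\max I_n}(i_j-q).
$$

Then $\mathbb E|Z_n|\le\sqrt{q2^{-n}}$. For $k\in I_n$, the earlier intervals contribute at most $q+\sum_l|Z_l|$ to $U_k$. By (16), the interval $I_n$ contributes at most

$$
\sum_{j<k}2^{-n}(1-2^{-n-1})^{k-1-j}\,i_j\le2D_k .
$$

Since $\mathbb E\sum_l|Z_l|\le4\sqrt q$, Markov's inequality completes the proof. □

**Lemma 7.** *On $\mathcal E$, every state is regular, and*

$$
c_k\ge1+\gamma\varepsilon^2N_k,\qquad\xi_k\le C(\kappa+D_k). \tag{17}
$$

*In case (B), moreover, $\xi_k\le C\kappa$.*

*Proof.* The first state is regular, with $\phi_1=0$ and $c_1=1$. Suppose that states $1,\dots,n$ are regular, and consider $k\le n+1$.

Lemma 1(a) gives $\xi_{j+1}\le(1-a_j)\xi_j+Ca_ji_j$ for $j\le n$. Thus $\xi_k\le\kappa+CU_k$, which proves both bounds on $\xi_k$.

Set $\tilde a_j:=\eta/(2c_{j+1})$. Lemma 1(a)–(b) and regularity give

$$
|\phi_{j+1}|\le(1-\tilde a_j)|\phi_j|+C\varepsilon\tilde a_j(i_j+i_{j+1}),
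$$

so that

$$
|\phi_k|\le C\varepsilon\sum_{j=1}^{k-1}\tilde\pi_{jk}(i_j+i_{j+1}),\qquad\tilde\pi_{jk}:=\tilde a_j\prod_{j<l<k}(1-\tilde a_l). \tag{18}
$$

These weights sum to at most one. They are nondecreasing in $j$ because $1/\tilde a_{j+1}-1/\tilde a_j=O(\varepsilon^2)$ is at most one. By (16), $|\phi_k|\le C\varepsilon(D_k+D_{k+1})$.

Hence, if $j\le n$ and batch $j+1$ is isolated, then $|\phi_j|\le C\varepsilon\kappa\le\varepsilon^2$ and $\xi_j,\xi_{j+1}\le C\kappa\le\varepsilon$. Lemma 1(c) applies to iteration $j$, and Lemma 1(d) applies to iteration $j+1$ if $j<n$. Only an iteration whose own batch is rare can decrease $c$. Therefore,

$$
c_k\ge1+2\gamma\varepsilon^2(N_k-S_k)-C\varepsilon^2S_k\ge1+\gamma\varepsilon^2N_k .
$$

It remains to bound $\phi_{n+1}$. Let $j\le n$ be the last index such that batch $j+1$ is isolated, or let $j=1$ if there is none. In either case, $|\phi_j|\le\varepsilon^2$. At most $1+\kappa N_{n+1}$ of the batches $j,\dots,n+1$ are rare, so at most twice that many of the iterations $j,\dots,n$ are not quiet. Taking $\kappa\le\gamma\varepsilon^2\le\frac12$, one has for $j\le l\le n$ that

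$$
c_l\ge1+\gamma\varepsilon^2\big((1-\kappa)N_{n+1}-1\big)\ge\tfrac12(1+\kappa N_{n+1}).
$$

Lemma 1(a)–(b) now gives $|\phi_{n+1}|\le\varepsilon^2+128\theta\varepsilon\le130\theta\varepsilon$. Thus state $n+1$ is regular. □

**Proof of Theorem 3(a)–(c).** Choose $\bar p$ so that $\mathbb P(\mathcal E)\ge1-\delta$ and $q\le\kappa^2$, and work on $\mathcal E$. In a regular state, (8) and (9) give

$$
\frac{g^TMg}{\|g\|^2}=m+O(\varepsilon^2),\qquad\frac{\|Mg\|^2}{\|g\|^2}=m^2+O(\varepsilon^2).
$$

This proves (a). Part (b) follows from (17), since $\|H_k\|\ge c_k$ and $N_k/k\to q$.

For (c), define $\zeta_k:=z_k-\phi_kx_k=z_k(1+\varepsilon\phi_k\xi_k)>0$. Since $z_{k+1}-z_k=\psi_k(x_{k+1}-x_k)$,

$$
\zeta_{k+1}-\zeta_k=(\psi_k-\phi_k)(x_{k+1}-x_k)-(\phi_{k+1}-\phi_k)x_{k+1}. \tag{19}
$$

By (10) and (13), it follows that

$$
|\ln\zeta_{k+1}-\ln\zeta_k|\le C\varepsilon^2\alpha_ki_k/c_k+C\varepsilon\,\xi_{k+1}|\phi_{k+1}-\phi_k|. \tag{20}
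$$

For large $k$, one has $c_k\ge\gamma\varepsilon^2qk/2$. The weights in (18) are therefore monotone and at most a constant times $1/k$. Since $N_k-qk=o(k)$, summation by parts gives $|\phi_k|\le C\varepsilon q$ for large $k$. Lemma 1(a)–(b) then yields

$$
|\phi_{k+1}-\phi_k|\le C\varepsilon(q+i_k+i_{k+1})/c_k .
$$

Also, $\xi_{k+1}\le\xi_k+C\kappa\le C(\kappa+D_k)$.

Extend $\{\lambda_k\}$ to an i.i.d. sequence indexed by $\mathbb Z$, and let $D_k^*\ge D_k$ be the corresponding version of $D_k$. For large $k$, (20) becomes

$$
|\ln\zeta_{k+1}-\ln\zeta_k|\le\frac{CY_k}k,\qquad Y_k:=(\kappa+D_k^*)\,\frac{q+i_k+i_{k+1}}q .
$$

The maximal ergodic inequality gives $\mathbb E[D_k^*]\le\kappa+q/\kappa\le2\kappa$. Since $D_k^*$ is independent of $(i_k,i_{k+1})$, the stationary ergodic sequence $\{Y_k\}$ has mean at most $9\kappa$. By Birkhoff's theorem and summation by parts, almost surely on $\mathcal E$,

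$$
\limsup_{k\to\infty}\frac{|\ln\zeta_k|}{\ln k}\le C\kappa<\delta .
$$

This proves (c), because $\|w_k\|\ge z_k\ge\zeta_k/2$. □

Part (d) requires cancellation in (19), which is obtained from two further lemmas. They use the device of freezing slow variables, which is standard in stochastic approximation (Benveniste et al., 1990). In what follows, norms and Lipschitz constants refer to the maximum norm, and $\{\lambda_k\}$ and $\{i_k\}$ denote the two-sided i.i.d. sequences.

Let $Q:=(\xi,\phi)$ and $P:=(\xi,\phi,\alpha,1/c)$. In case (B), on $\mathcal E$, every $P_k$ lies in

$$
\mathcal B:=[0,\tfrac1{4b}]\times[-130\theta\varepsilon,130\theta\varepsilon]\times[0,\varepsilon]\times[0,1].
$$

By (10), (12), and (13),

$$
\xi'=\xi+\frac\alpha\eta(\chi^1-\xi),\qquad\phi'=\phi+\frac\eta c(\chi^2-\phi), \tag{21}
$$

where $\chi=(\chi^1,\chi^2)$ is defined by

$$
\chi^1:=\xi+\frac{\eta\omega}\alpha(\lambda-\xi),\qquad\chi^2:=\phi+\frac1\eta\Big(u_z-\frac c{c'}v_z\Big).
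$$

Let $\ell_k$ be the least $l\ge1$ such that iteration $k-l$ is quiet.

**Lemma 8.** *There is $C_0\ge2$, depending only on $(\eta,\theta,b)$, with the following property. Given $\lambda_{k-\ell_k},\dots,\lambda_{k+1}$, the formulas above express $\chi_k$ as a function of $P_{k-\ell_k},\dots,P_k\in\mathcal B$ that is bounded by $C_0$ and has Lipschitz constant*

$$
\Lambda_k:=\begin{cases}1/20&\text{if }i_{k-1}=i_k=i_{k+1}=0,\\ C_0^{\ell_k+1}&\text{otherwise.}\end{cases}
$$

*Proof.* Fix $(\lambda,\lambda')$, and let $P\in\mathcal B$ and $1/m\in[\eta-\varepsilon,\theta+\varepsilon]$. The quantities $t$, $h$, $\psi$, $\omega/\alpha$, $\xi'$, $z'/z$, and $t'$ are smooth in $(P,m)$, with values and derivatives that are $O(1)$. The same holds for $R$ if $\lambda>0$, and also if $\lambda=\lambda'=0$, when $R=1-\alpha m$. In these cases, set $\varsigma:=1$. If $\lambda=0<\lambda'$, set

$$
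\varsigma:=-\frac1R=\frac{z\,\xi}{z'(\lambda'-\xi')}\ge0 .
$$

In all cases, $\varsigma$ and $\tilde y:=\varsigma(y-s)$ have values and derivatives that are $O(1)$.

Let $\mathcal N_s$ be the Minkowski gauge of $\mathcal C(s)-s$. The damping rule reads

$$
v=s+\frac{\tilde y}{\max\{\varsigma,\mathcal N_s(\tilde y)\}} .
$$

The gauge is jointly Lipschitz in $(\psi,\tilde y)$ on bounded sets, since $\mathcal C(s)$ is the image of $\mathcal C((1,0))$ under $\left(\begin{smallmatrix}1&-\psi\\ \psi&1\end{smallmatrix}\right)$. The denominator is at least $1/C$, since, when $\varsigma$ is small, $\tilde y=h(1,\varepsilon t')+\varsigma(u-s)$ is bounded away from zero.

Thus $v$, and with it $c/c'$, $m'$, and $\chi$, extends to the closed domain with bound and Lipschitz constant at most some $C_0$. By continuity, $m'$ remains in the permitted range.

In a quiet iteration, (12) and (15) give

$$
1/m'=\eta+\phi^2(\eta-\beta^2/c'),
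$$

which does not depend on $m$. Composing the maps from iteration $k-\ell_k$ onward gives the constant $C_0^{\ell_k+1}$.

If iterations $k-1$ and $k$ are both quiet, then the last formula shows that $\eta m_k=1+O(\varepsilon^2)$, with derivatives $O(\varepsilon)$ with respect to $P_{k-1}$. At iteration $k$,

$$
\chi^1=\xi\Big(1-\eta m\,\frac{1+\varepsilon\phi\xi}{1+\varepsilon\phi\alpha m\xi}\Big),\qquad\chi^2=\phi\Big(1-\frac{\beta c}{\eta c'}\Big).
$$

Since $\phi=O(\varepsilon)$ and $\beta=\eta+O(\varepsilon)$, both have derivatives $O(\varepsilon)$ with respect to $(P_{k-1},P_k)$. For small $\varepsilon$, this gives the constant $1/20$. □

For $j\in\mathbb N$, define

$$
J_j:=\{2^j,\dots,2^{j+1}\},\qquad\Delta_j:=\max_{k\in J_j}\|Q_k-Q_{2^j}\| .
$$

The notation $O_*(\cdot)$ allows constants that depend on all parameters and on the realization.

**Lemma 9.** *In case (B), $\sum_j\Delta_j<\infty$ almost surely on $\mathcal E$.*

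*Proof.* Let $\hat\chi_k(Q)$ be the function in Lemma 8 with every argument equal to $(Q,0,0)$. Its mean $\bar\chi(Q)$ does not depend on $k$.

Iterations $k-1,k-3,\dots$ are quiet independently of one another, so $\mathbb P(\ell_k>l)\le(2q)^{l/2}$. Hence, for small $q$,

$$
\mathbb E[\Lambda_k]\le\tfrac1{20}+3qC_0^2+\sum_{l\ge1}C_0^{l+2}(2q)^{l/2}\le\tfrac1{10}.
$$

In particular, $\bar\chi$ has Lipschitz constant $1/10$.

*Step 1: averages over windows.* Take $\sqrt{2q}\le C_0^{-200}$ and $L_j:=\lceil j/(100\log_2C_0)\rceil$, so that $\mathbb P(\ell_k>L_j)\le4^{-j}$. By the Borel–Cantelli lemma, almost surely $\ell_k\le L_j$ throughout $J_j$ for all large $j$.

Multiply $\Lambda_k$ and $\hat\chi_k(Q)$ by the indicator of $\{\ell_k\le L_j\}$. This changes their means by $O(2^{-j})$. The truncated variables are bounded by $O(2^{j/100})$ and depend only on $\lambda_{k-L_j},\dots,\lambda_{k+1}$.

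Call a set of $\lceil2^{j/4}\rceil$ consecutive indices in $J_j$ a *window*. Split a window into residue classes modulo $L_j+2$, and apply Hoeffding's inequality to each class. For large $j$, a window average of a truncated variable differs from its mean by more than $2^{-j/20}$ with probability at most $\exp(-2^{j/10})$.

Take a union bound over the $O(2^j)$ windows and a $2^{-j}$-net of $O(4^j)$ values of $Q$. Lemma 8 extends the estimate to all $Q$. Almost surely, for large $j$ and uniformly over windows $W$ and points $Q$,

$$
\frac1{|W|}\sum_{k\in W}\hat\chi_k(Q)=\bar\chi(Q)+O_*(2^{-j/20}),\qquad\frac1{|W|}\sum_{k\in W}\Lambda_k\le\tfrac1{10}+O_*(2^{-j/20}).
$$

Monotonicity and (B) give $\alpha_k\le k^{-1/2}$, and (17) gives $1/c_k=O_*(1/k)$. Thus, for $k\in J_j$ with $k\ge2^j+L_j$,

$$
\|\chi_k-\hat\chi_k(Q_{2^j})\|\le\Lambda_k\big(\Delta_j+O_*(2^{-j/2})\big).
$$

Every window of such indices therefore satisfies

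$$
\Big\|\frac1{|W|}\sum_{k\in W}\chi_k-\bar\chi(Q_{2^j})\Big\|\le\tfrac1{10}\Delta_j+O_*(2^{-j/20}). \tag{22}
$$

*Step 2: motion within a block.* The gains in (21) are $\Gamma_l^1:=\alpha_l/\eta$ and $\Gamma_l^2:=\eta/c_l$, both in $(0,1)$. On $J_j$, each has maximum and total variation $O_*(2^{-j/2})$. For the first, this follows from monotonicity. For the second, it follows from (17) and $c_{l+1}-c_l=O(\varepsilon^2)$.

For a coordinate $o\in\{1,2\}$ and $k\in J_j$, unrolling (21) gives

$$
Q_k^o-Q_{2^j}^o=\sum_{l=2^j}^{k-1}\pi_l\,(\chi_l^o-Q_{2^j}^o),\qquad\pi_l:=\Gamma_l^o\prod_{l<n<k}(1-\Gamma_n^o).
$$

The total weight $\vartheta_k^o:=\sum_l\pi_l$ lies in $[0,1]$ and is nondecreasing in $k$. The weights also have maximum and total variation $O_*(2^{-j/2})$.

Partition the range of summation into windows, discard the first window and any incomplete one, and replace the weights on each remaining window by their minimum. This removes total weight $O_*(2^{-j/4})$. Since $\chi_l$ is bounded, (22) yields

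$$
\big|Q_k^o-Q_{2^j}^o-\vartheta_k^oF_j^o\big|\le E_j:=\tfrac1{10}\Delta_j+e_j, \tag{23}
$$

where $F_j:=\bar\chi(Q_{2^j})-Q_{2^j}$ and $0\le e_j=O_*(2^{-j/20})$.

*Step 3: summation over blocks.* Let $\vartheta^o$ be the value of $\vartheta_k^o$ at $k=2^{j+1}$. Set

$$
V_j:=|F_j^1|+|F_j^2|,\qquad G_j:=\vartheta^1|F_j^1|+\vartheta^2|F_j^2| .
$$

By (23), $\Delta_j\le G_j+E_j$. By (23) and the Lipschitz bound on $\bar\chi$,

$$
|F_{j+1}^o|\le(1-\vartheta^o)|F_j^o|+2E_j,
$$

so $V_{j+1}\le V_j-G_j+4E_j$. Together, these give $\Delta_j\le V_j-V_{j+1}+5E_j$, that is,

$$
\tfrac12\Delta_j\le V_j-V_{j+1}+5e_j .
$$

Summing over all large $j$ proves the lemma. □

**Proof of Theorem 3(d).** By Lemma 9, $\{Q_k\}$ converges. Define $\Phi(Q):=\varepsilon\xi/(1+\varepsilon\phi\xi)$, so that $\Phi(Q_k)=-x_k/\zeta_k$. One has $\alpha_k\le k^{-1/2}$, while $\psi_k-\phi_k$ and $\phi_{k+1}-\phi_k$ are both $O_*(1/k)$. Dividing (19) by $\zeta_{k+1}$ therefore gives

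$$
\ln\zeta_{k+1}-\ln\zeta_k=\Phi(Q_{k+1})(\phi_{k+1}-\phi_k)+O_*(k^{-3/2}).
$$

The total variation of $\phi$ on $J_j$ is $O_*(1)$, and $\Phi$ is Lipschitz. Hence, uniformly for $k\in J_j$,

$$
\ln\zeta_k-\ln\zeta_{2^j}=\Phi(Q_{2^j})(\phi_k-\phi_{2^j})+O_*(\Delta_j+2^{-j/2})=O_*(\Delta_j+2^{-j/2}).
$$

These bounds are summable in $j$, so $\ln\zeta_k$ has a finite limit. It follows that $z_k=\zeta_k/(1+\varepsilon\phi_k\xi_k)$ has a positive limit and that $x_k=-\varepsilon\xi_kz_k$ converges. □

**Proof of Corollary 4.** Take $p=1/n\le\bar p$, and choose $L>0$ with $L^2\sum_k\alpha_k^2\le\kappa^2$. By (1), running SC-BFGS on $Lf$ with stepsizes $\alpha_k$ is the same as running it on $f$ with stepsizes $L\alpha_k$. Theorem 3(d) applies, and Fatou's lemma gives the last assertion. □

**Proof of Corollary 5.** Consider any trial made from a regular state. By Lemma 1(a), its matrix has $1/m'\in[\eta-\varepsilon,\theta+\varepsilon]$, $\phi'=O(\varepsilon)$, and $c'\ge\frac12$. If $r$ and $\hat r$ are the first components of $g$ and $\hat g$, then

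$$
\hat g^TM'g=\hat rr\,\big(m'+O(\varepsilon^2)\big),\qquad\|M'g\|^2=r^2\big(m'^2+O(\varepsilon^2)\big),\qquad\|\hat g\|^2=\hat r^2\big(1+O(\varepsilon^2)\big).
$$

If exactly one of the two batches is rare, then $\hat rr<0$ and (14) fails. Otherwise, (8) gives $r/\hat r\in[1/(2b),2b]$, and (14) holds for the stated thresholds.

Thus, while the states are regular, the retained batch comes from the first trial whose two batches are both rare or both not rare, or from the last trial if there is none. This rule depends only on fresh samples, so it defines an i.i.d. sequence $\{\lambda_k\}_{k\ge2}$. Its probability of a rare batch is a convex combination of $q$ and $q^2/(q^2+(1-q)^2)$, and so lies in $(0,q]$ when $q\le\frac12$.

The first batch can be replaced by an independent copy from this law, which changes it with probability at most $2q$. Apply the proof of Theorem 3 to the resulting sequence with $\delta/2$ in place of $\delta$, and take $2q\le\delta/2$. On the event $\mathcal E$ for that sequence, all states are regular. If the first batches also agree, the two runs coincide by induction. □
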